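# Exact Rates for Multivariate Approximation by Affine-Invariant Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The approximation of Sobolev functions of smoothness $r$ in $d$ variables by $n$ elements of an affine-invariant dictionary is studied. For rational, exponential, and spline generators, Maiorov and Meir proved a lower bound of order $(n\log n)^{-r/d}$, whereas the standard upper bounds have order $n^{-r/d}$. We show that for every $d\ge2$ the lower bound is attained, up to a constant factor, by a generator in each of the three classes. The result holds for $L_p$ Sobolev classes, $2\le p\le\infty$, with the error measured in $L_q$, whenever $q\le p$ or $rp>2d$. In particular, it covers uniform approximation. The rational generator is explicit, has no real poles, and does not depend on $r$.**

***Index Terms*—Affine invariance, approximation error, dictionaries, rational approximation, Riesz products.**

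## I. Introduction

A linear combination of $n$ functions $\phi(\boldsymbol Ax+\boldsymbol b)$ has $O(n)$ free parameters. For many generators $\phi$, such combinations approximate Sobolev functions with error $O(n^{-r/d})$; see Mhaskar [12] and, for rational and Gaussian generators, Kyriazis and Petrushev [9]. This order is the natural limit for methods whose parameters depend continuously on the target [3]. Without any continuity assumption, Maiorov and Meir [11] proved the lower bound $c(n\log n)^{-r/d}$ for rational, exponential, and spline generators. The logarithm comes from a count of sign patterns, and one may ask whether it belongs to the problem or only to the proof.

Later work has approached this question from several sides. Goebbels [5] obtained related lower bounds for individual functions. Geuchen *et al.* [4] reached the order $n^{-r/(d-\ell)}$ with a specially constructed generator of $\ell<d$ variables, which lies outside the three classes. Deep ReLU networks can beat the continuous rate [19], in some regimes by a logarithmic factor [15], but these constructions extract bits by composition. Nielsen [13] recently disproved the expected Bernstein inequalities for rational and Gaussian dictionaries when $d\ge2$. We know of no published upper bound matching the lower bound of [11].

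We prove such an upper bound here. For $d\ge2$, the logarithm cannot be removed, or replaced by anything of smaller order, in any of the three classes. In particular, sums of $n$ rational functions of degree at most $18$ approximate every Hölder class uniformly with the exact order $(n\log n)^{-r/d}$.

Several ideas in the proof are borrowed. Riesz products with two oppositely ordered lacunary frequencies were used by Halász [6], and by Temlyakov [17] in connection with Talagrand's small ball inequality [16]. Fourier lower bounds for mean square integrals over geometric sets are standard in discrepancy theory [2], [8]. We also use superorthogonality [14], Maurey's sampling argument (see [1], [7]), and repeated truncation in the spirit of [10]. Our contribution is a family of curves and amplitudes on which these tools can be combined without logarithmic loss.

Throughout, $c$, $C$, and the constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on $d,r,p,q$ and on fixed auxiliary functions. They do not depend on $n$ or on the frequency $N$ introduced below.

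## II. Preliminaries

Let $\Omega=[0,1]^d$, and let $W_p^{r,d}$, $r>0$, be the unit ball of the Sobolev space on $\Omega$. For noninteger $r$ we use the Slobodeckij norm, or the Hölder norm if $p=\infty$. For $\phi:\mathbb R^\ell\to\mathbb R$ put

$$H_n^\ell(\phi)=\Big\{\sum_{i=1}^nc_i\phi(\boldsymbol A_ix+\boldsymbol b_i):\ \boldsymbol A_i\in\mathbb R^{\ell\times d},\ \boldsymbol b_i\in\mathbb R^\ell,\ c_i\in\mathbb R\Big\},$$

and let $\operatorname{dist}(F,H,L_q)=\sup_{f\in F}\inf_{h\in H}\|f-h\|_{L_q(\Omega)}$. As in [11], a *spline* is polynomial on each component of the complement of finitely many algebraic hypersurfaces, and vanishes on these hypersurfaces.

*Lemma 2.1 ([11, Sec. III]):* Let $\phi$ be a rational function, a rational function of $e^{s_1},\dots,e^{s_\ell}$, or a spline. Then, for $n\ge2$, $1\le p,q\le\infty$, and $r/d>(1/p-1/q)_+$,

$$\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\ge c_\phi(n\log n)^{-r/d}.$$

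We recall the argument. By Warren's theorem [18], $H_n^\ell(\phi)$ produces at most $(Cmn)^{Cn}$ sign vectors on the translates of a cubic grid of $m$ points. In the exponential case one uses that $e^{a\cdot x+b}$ is, on the grid, a monomial of degree $O(m)$ in $d+1$ new parameters. If $m$ is a large multiple of $n\log n$, some sign vector differs from all of these in at least $m/8$ places. A sum of flat-topped bumps with these signs and height $cm^{-r/d}$ gives the bound in $L_1$.

Fix $S=\lceil r\rceil+d+2$, and let $H^S$ be the $L_2$ Sobolev space of order $S$. The *spectrum* of a function is the support of its Fourier transform.

*Definition 1 (Block Norm):* For a sequence $a=(a_\nu)_{\nu\in\mathbb Z^d}$ let

$$\|a\|_*=\inf\sum_Q\frac{|Q|^{1/2}\|a^Q\|_2}{\log(e|Q|)},$$

where the infimum is over all majorizations $|a|\le\sum_Qa^Q$, with $a^Q\ge0$ supported in the lattice cube $Q$. For $f\in H^S(\mathbb R^d)$ put

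$$[f]_\nu=\|f\|_{H^S(\nu+\Omega)},\qquad \|f\|_*=\|[f]\|_*,\qquad \|f\|_\circ=\sup_\nu[f]_\nu.$$

The block norm is monotone and translation invariant, and $c\|a\|_\infty\le\|a\|_*\le\|a\|_1$. Hence $\|f\|_\infty\lesssim\|f\|_\circ\lesssim\|f\|_*$. If $a$ is constant on each cube of a tiling of side $s$, then $\|a\|_*\le\|a\|_1/\log(es^d)$. For a random sequence,

$$\mathbb E\|a\|_*\le\|(\mathbb Ea^2)^{1/2}\|_*.\tag{1}$$

Indeed, a majorization $\sum b^Q$ of $b=(\mathbb Ea^2)^{1/2}$ gives the majorization $\sum|a|b^Q/b$ of $a$, and $\mathbb E\|ab^Q/b\|_2\le\|b^Q\|_2$.

*Definition 2 (Atoms and Packets):* Fix a set of real functions in $H^S(\mathbb R^d)$, called *atoms*, which is closed under scalar multiplication and invertible affine changes of variable. A *packet* is a random atom $\Psi$ with $\mathbb E\|\Psi\|_{H^S}^2<\infty$ such that

$$\|\Psi\|_\circ\le1\ \text{ almost surely},\qquad \|\mathbb E[\Psi]^2\|_*\le1.$$

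For real $g\in L_2(\mathbb R^d)$, let $M(g)$ be the supremum of $\mathbb E\langle g,\Psi\rangle$ over all packets.

*Lemma 2.2:* Let $Z=\sum Z_i$ be a finite sum of independent centered random vectors in a real Hilbert space, with $\|Z_i\|\le\tau$. If $V=\sum\mathbb E\|Z_i\|^2$, then

$$\mathbb E\|Z\|^2\mathbf 1\{\|Z\|>2\tau\}\le4V^2/\tau^2.$$

*Proof:* Put $T_0=\sum\|Z_i\|^2$, $T_1=\sum_{i\ne j}\langle Z_i,Z_j\rangle$, and $T_2=\sum_{i\ne j}\|Z_i\|^2\|Z_j\|^2$. Then $\mathbb ET_1^2\le2V^2$ and $\mathbb ET_2\le V^2$. Suppose that $\|Z\|^2=T_0+T_1>4\tau^2$. If $T_1\ge T_0$, then $\|Z\|^2\le T_1^2/\tau^2$. Otherwise $T_2\ge T_0(T_0-\tau^2)\ge\tau^2T_0$, so $\|Z\|^2\le2T_2/\tau^2$. □

The upper bound is obtained in three stages.

- We integrate a function of frequency $N$ along random cubic curves, and find many scales on which these integrals are large in mean.
- A Riesz product makes the contributions of the scales add up. The result is a packet which gains a factor $\log N$ in correlation.
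- By duality, smooth functions are means of packets. We sample these means and approximate the large part of the sampling error again.

## III. Dictionary-Based Approximations

For $s\in\mathbb R^5$ and $z\in\mathbb R^{d-2}$ define

$$\phi_R(s,z)=\frac1{(1+s_5^2)(1+|z|^2)}\operatorname{Im}\frac1{s_1(s_2+s_3^3+\mathrm i)^2-(1+s_4^2)(1+s_1^2)}.\tag{2}$$

The variable $z$ is absent when $d=2$.

*Theorem 3.1:* Let $d\ge2$, $r>0$, $2\le p\le\infty$, and $1\le q\le\infty$. Assume that $q\le p$ or $rp>2d$. Then, for all $n\ge2$,

$$\boxed{c(n\log n)^{-r/d}\le\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\le C(n\log n)^{-r/d}}$$

for each of the following generators:

1. the rational function $\phi_R$, with $\ell=d+3$;
2. the exponential function $\phi_E(s)=\phi_R(e^{s_1}-e^{s_0},\dots,e^{s_{d+3}}-e^{s_0})$, with $\ell=d+4$;
3. a spline $\phi_S$ which, together with $\ell$, depends only on $d$ and $r$.

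The lower bound is Lemma 2.1. We prove the upper bound for atoms satisfying two conditions, which are verified in Sections III-A to III-C.

Put $k=S+d+2$. We use one of two sets of profiles:

$$\text{(R)}\quad\vartheta(t)=\prod_{i=1}^k\frac1{t^2+i},\quad\psi(t)=\frac1{1+t^2},\quad\beta(u)=\sqrt{u+1/u},\quad\varkappa=1;$$

$$\text{(S)}\quad\vartheta(t)=\psi(t)=(1-t^2)_+^k,\quad\beta(u)=u^{-1/2},\quad\varkappa=0.$$

Let $\chi(z)=\vartheta(|z|)$, and write $x=(t,z,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Polynomials $\gamma(t)$ of degree at most three, called cubics, are identified with their coefficient vectors in $\mathbb R^4$. Given $N>0$, $t_0\in\mathbb R$, and $a\in\mathbb R^{d-2}$, put

$$u=t-t_0,\quad v=N(y-a\cdot z-\gamma(t)),\quad L=\log N,\quad\varepsilon=N^{-1/50},$$

and $\mathcal E(\Psi)=N\sum_{|\alpha|\le S}N^{-2|\alpha|}|\partial^\alpha\Psi|^2$. The frequency dual to $y$ is denoted by $\eta$. The two conditions are as follows.

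**(H1)** Every function $\vartheta(u/\lambda)\psi(v)\chi(z)$, $\lambda>0$, is an atom.

**(H2)** Let $N$ be large, $t_0\in[0,1]$, and $\frac12\le N^{7/8}\sigma\le2$, and let $(a,\gamma)$ lie in a fixed bounded set. There is an atom $\Psi_{\gamma,\sigma}=\Psi^0+\Psi^1$, measurable in its parameters, where

$$\Psi^0=\mathbf 1_{\{u>0\}}A(u)\big[\psi(v-N\sigma\beta(u))-\varkappa\psi(v+N\sigma\beta(u))\big]\chi(z).$$

The amplitude $A$ depends only on $N$. It satisfies $\|A\|_1\lesssim1$, and $A\asymp u^{-1/2}$, $|A'|\lesssim u^{-3/2}$ on $[\varepsilon,\frac12]$. Moreover, $|\langle g,\Psi^1\rangle|\lesssim N^{-d-2}\|g\|_\infty$ if $g$ has spectrum in $|\eta|\ge N/8$, and

$$\mathcal E(\Psi_{\gamma,\sigma})\lesssim\frac{N\mathbf 1_{[\varepsilon,1]}(u)}{u(1+|z|)^d}\sum_\pm\frac1{(1+|v\pm N\sigma\beta(u)|)^2}+\mathcal E',\qquad\|\mathcal E'\|_1\lesssim1.\tag{3}$$

We begin with four lemmas on curve integrals. In them, $C_0\ge1$ is fixed, $N$ is large, and $G$ is a real continuous function on $\mathbb R^2$. We assume that every $G(t,\cdot)$ has spectrum in $N/8\le|\eta|\le N$, and that

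$$|G|\lesssim N^{1/2},\qquad\Big|\int_IG(t,\gamma(t)+b)\,dt\Big|\lesssim|I|^{1/2}\tag{4}$$

for all intervals $I\subset[0,1]$, all $b\in\mathbb R$, and $|\gamma|\le C_0+6$.

A *weight* is a function $w$ on $[0,1]$ with $\sup|w|+\operatorname{Var}w\lesssim1$. An *offset* is a Lipschitz function $o$ with $|o|,|o'|\le N^{-3/4}$. Put

$$Y(w,\gamma+o)=\int_0^1w(t)G(t,\gamma(t)+o(t))\,dt.$$

As a function of $\gamma$, this has spectrum in

$$\{\eta\delta_t:\ t\in\operatorname{supp}w,\ N/8\le|\eta|\le N\},\tag{5}$$

where $\delta_t$ is evaluation at $t$. A *law* is a Schwartz probability density on $\mathbb R^4$ with spectrum in $|\xi|\le N^{1/10}$ and mass at most $N^{-10}$ outside $|\gamma|\le C_0+5$. By the first bound in (4), that exceptional set contributes $O(N^{-8})$ to every moment used below.

*Lemma 3.1:* For every law there is a positive measure $e$ on $[0,1]$, with density $O(1)$, such that for all weights and offsets

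$$\mathbb EY(w,\gamma+o)^2=\int w^2\,de+O(N^{-1/8}).\tag{6}$$

If $w$ is supported in an interval $I$ with $|I|\ge N^{-1/4}$, then $\mathbb EY(w,\gamma+o)^4\lesssim|I|^2$.

*Proof:* By Bernstein's inequality in $b$, the integral bound in (4) holds for $N^{-i}\partial_y^iG$, uniformly in $i$. Let $w$ be supported in an interval $I$ with $|I|\le2N^{-1/4}$, and let $t_I\in I$. Integration by parts and Taylor's series in $y$ give, for $|\gamma|\le C_0+6$,

$$\begin{aligned}|Y(w,\gamma+b)|&\lesssim(\sup|w|+\operatorname{Var}w)|I|^{1/2},\\ |Y(w,\gamma+o)-Y(w,\gamma+o(t_I))|&\lesssim N^{1/4}|I|^{3/2}.\end{aligned}\tag{7}$$

Divide $[0,1]$ into equal intervals $I_i$ of length $\asymp N^{-1/2}$, with left endpoints $t_i$. Obtain $I_i'$ by removing a terminal segment of length $N^{-3/4}$. Let $e$ be uniform on $I_i$, with mass $\mathbb EY(\mathbf 1_{I_i'},\gamma)^2$. For a general weight write

$$Y(w\mathbf 1_{I_i},\gamma+o)=Y_i'+Y_i'',\qquad Y_i'=w(t_i)Y(\mathbf 1_{I_i'},\gamma+o(t_i)).$$

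By (7), $|Y_i''|\lesssim(\operatorname{Var}_{I_i}w+N^{-1/8})N^{-1/4}$.

If $|t-t'|\ge N^{-3/4}$, testing on the polynomial $s\mapsto s-t'$ shows that $|\eta\delta_t+\eta'\delta_{t'}|\gtrsim N^{1/4}$. By (5), the $Y_i'$ are therefore orthogonal, and so are nonadjacent $Y_i''$. In particular, $\mathbb E(\sum Y_i'')^2\lesssim N^{-1/4}$. Translation by $o(t_i)$ changes the law by $O(N^{1/10-3/4})$ in $L_1$, by Bernstein's inequality. Hence $\sum\mathbb E(Y_i')^2=\int w^2de+O(N^{-1/2})$, and (6) follows.

Next divide $I$ into equal intervals of length at least $N^{-1/4}$, and let $Y_i$ be the corresponding parts of $Y$. Consider a product of four parts whose indices have the same parity. If the first index occurs only once, testing on $(t-t_2)(t-t_3)(t-t_4)$ shows that each frequency $\sum_{j=1}^4\eta_j\delta_{t_j}$ of the product has norm $\gtrsim N^{1/4}$. The product thus has mean zero, and

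$$\mathbb EY^4\lesssim\sum_i\mathbb EY_i^4+\sum_{|i-j|\ge2}\mathbb EY_i^2Y_j^2.\tag{8}$$

Taking the lengths at most $2N^{-1/4}$ and using (7) proves the last assertion. □

Fix an even Schwartz probability density $W_0$ on $\mathbb R$, with $W_0(0)>0$ and spectrum in $[-\frac12,\frac12]$, and let $W=W_0^{\otimes4}$. Let $I=[t_I,t_I+\Delta]\subset[0,1]$, where $N^{-1/50}\le\Delta\le N^{-1/100}$, and put $T_IU(t)=U((t-t_I)/\Delta)$. For $|\gamma_0|\le C_0+4$, let $\mu_{I,\gamma_0}$ be the density of

$$\gamma_0+\Delta^4T_IU,\qquad U\sim W.$$

Its spectrum lies in $|\xi\circ T_I|\le\Delta^{-4}$, and $|\Delta^4T_IU|\lesssim\Delta|U|$. It is therefore a law. Denote its measure in Lemma 3.1 by $e_{I,\gamma_0}$, and set

$$D(\Delta,B)=\sup\{e_{I,\gamma_0}(I)/\Delta:\ |I|=\Delta,\ |\gamma_0|\le B\}\lesssim1.$$

*Lemma 3.2:* Let $K$ be an integer exceeding a suitable absolute constant, with $\Delta/K\ge N^{-1/50}$. Suppose that $|\gamma_0|\le B\le C_0+4-1/L$, and put $D'=D(\Delta/K,B+1/L)+N^{-1/10}$. Let $w$ be supported in an interval $I'\subset I$ with $|I'|\ge\Delta/K$. Under $\mu_{I,\gamma_0}$, the variable $Y=Y(w,\gamma+o)$ satisfies

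$$\mathbb EY^2\lesssim D'|I'|,\qquad\mathbb EY^4\lesssim(D'|I'|)^2+|I'|\Delta/K.$$

*Proof:* Divide $I$ into $K$ equal intervals $I_i$, with parts $Y_i$, and let $|i-j|\ge2$. Take frequencies $\xi=\eta_1\delta_{t_1}+\eta_2\delta_{t_2}$ of $Y_i^2$ and $\xi'=\eta_3\delta_{t_3}+\eta_4\delta_{t_4}$ of $Y_j^2$, whose sum lies in the spectrum of the law.

Given a cubic $U$ with $|U|\le1$, choose a cubic $T_I\widetilde U$ which vanishes at $t_1,t_2$ and agrees with $T_{I_j}U$ at $t_3,t_4$. To do so, interpolate $T_{I_j}U/((t-t_1)(t-t_2))$ linearly at $t_3,t_4$. In units where $\Delta=1$, this quotient and its derivative are $O(K^3)$ on $I_j$, so $|\widetilde U|\lesssim K^3$. Consequently,

$$|\xi'(T_{I_j}U)|=|(\xi+\xi')(T_I\widetilde U)|\le CK^3\Delta^{-4}\le(\Delta/K)^{-4}.$$

Let $\Phi$ be a Schwartz function with $\widehat\Phi=1$ on the ball of radius $2$. It follows that $\mathbb EY_i^2Y_j^2$ is unchanged when $Y_j^2$ is replaced by

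$$\int Y_j\big(\gamma+(\Delta/K)^4T_{I_j}U\big)^2\,\Phi(U)\,dU.\tag{9}$$

The function $|\Phi|$ is bounded by a sum of translates of $W$ with rapidly decreasing coefficients. Thus (9) is bounded by a weighted sum of second moments under densities $\mu_{I_j,\gamma_1}$. The values of $\gamma$ and the translates for which $|\gamma_1-\gamma_0|>1/L$ have total weight smaller than any power of $1/N$. For the others, (6) bounds the second moment by $CD'\Delta/K$. Hence

$$\mathbb EY_i^2Y_j^2\lesssim(D'\Delta/K)\,\mathbb EY_i^2+N^{-8}.$$

The same argument, with $Y_i^2$ replaced by $1$ and $T_I\widetilde U=T_{I_j}U$, gives $\mathbb EY_j^2\lesssim D'\Delta/K$. Only $O(K|I'|/\Delta)$ parts are nonzero. The assertions now follow from the orthogonality of nonadjacent parts, from (8), and from $\mathbb EY_i^4\lesssim(\Delta/K)^2$. □

Fix $w_0\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$, and put

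$$\Theta^2=\int_{|\gamma|\le C_0}Y(w_0,\gamma)^2\,d\gamma.$$

*Lemma 3.3:* Let $\Lambda$ be a sufficiently large fixed integer, and suppose that $\Theta\ge1/L$. There exist a law $\mu_{I,\gamma_0}$, a point $t_0\in I$, and $J$ with $2^J\le N^{1/100}$, with the following property. The scales $\lambda_j=|I|\Lambda^{-j}$, $1\le j\le J$, are at least $\varepsilon$, and

$$\sum_{j=1}^J\lambda_j^{-1/2}\,\mathbb E|Y(w_j,\gamma+o_j)|\gtrsim L\Theta.$$

Here the $o_j$ are arbitrary offsets, and $w_j$ is any weight supported in $[t_0+\lambda_j,t_0+2\lambda_j]\subset I$ which is $\gtrsim1$ on the middle half of this interval.

*Proof:* Put $\Delta_0=1/\lceil N^{1/100}\rceil$ and, for $0\le i\le L^{1/3}$,

$$J_i=\Big\lfloor\frac L{500(i+1)^2\log\Lambda}\Big\rfloor,\quad\Delta_{i+1}=\Delta_i\Lambda^{-2J_i},\quad D_i=D(\Delta_i,C_0+3+i/L).$$

All the $\Delta_i$ are at least $N^{-1/50}$.

We first show that $D_0\gtrsim\Theta^2$. Convolve the uniform density on $|\gamma|\le C_0+1$ with $W$ at scale $N^{-1/20}$. This gives a bounded law which is $\gtrsim1$ on $|\gamma|\le C_0$. Apply (6) to $w_0$ and to the indicators of the intervals $I$ in the partition of $[0,1]$ of step $\Delta_0$. We obtain

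$$\Theta^2\lesssim\sum_I\int_{|\gamma|\le C_0+2}Y(\mathbf 1_I,\gamma)^2d\gamma+N^{-1/10}.$$

On this domain of integration, $\int_{|\gamma_0|\le C_0+3}\mu_{I,\gamma_0}\,d\gamma_0\ge\frac12$. By (6) again, $\Theta^2\lesssim D_0+N^{-1/10}$, which proves the claim.

Since $D_0\gtrsim L^{-2}$ and $D_i\lesssim1$, there is a first index $i=O(\log L)$ with $D_{i+1}\le2D_i$. For this index $D_i\ge2^iD_0$. Set $J=J_i$, $\Delta=\Delta_i$, and $K=\Lambda^{2J}$. Choose $I$ and $\gamma_0$ in the definition of $D_i$ so that $e=e_{I,\gamma_0}$ satisfies $e(I)\ge D_i\Delta/2$.

Lemma 3.2 applies with $D'\le3D_i$. Together with (6), it shows that the two end segments of $I$ of length $2\lambda_1$ have mass at most $CD_i\Delta/\Lambda$, with $C$ independent of $\Lambda$. For large $\Lambda$, the rest of $I$ has mass at least $D_i\Delta/4$. Averaging over $t_0\in[t_I,t_I+\Delta-2\lambda_1]$ therefore gives a point with

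$$\sum_{j=1}^J\lambda_j^{-1}e\big([t_0+\tfrac54\lambda_j,\,t_0+\tfrac74\lambda_j]\big)\gtrsim JD_i.$$

Put $Z_j=\lambda_j^{-1/2}Y(w_j,\gamma+o_j)$. By (6), $\sum\mathbb EZ_j^2\gtrsim JD_i$. By Lemma 3.2, $\mathbb EZ_j^4\lesssim D_i^2+\Lambda^{-J}\lesssim D_i^2$, because $J\gtrsim L/(\log L)^2$. Hölder's inequality yields

$$\sum\mathbb E|Z_j|\ge\frac{(\sum\mathbb EZ_j^2)^{3/2}}{(\sum\mathbb EZ_j^4)^{1/2}}\gtrsim J\sqrt{D_i}\gtrsim\frac{2^{i/2}}{(i+1)^2}L\Theta\gtrsim L\Theta.\qquad\square$$

Keep the objects supplied by Lemma 3.3. Let $\sigma=N^{-7/8}+N^{-9/10}s$, where $s\sim W_0$ is independent of $\gamma$. The joint density $\mu$ of $(\gamma,\sigma)$ has spectrum in a ball of radius $O(N^{9/10})$. Its mass outside

$$\mathcal G=\{|\gamma|\le C_0+5,\ \tfrac12\le N^{7/8}\sigma\le2\}$$

is smaller than any power of $1/N$. With $t=t_0+u$, define

$$F(\gamma,\sigma)=\int_0^\infty A(u)\big[G(t,\gamma(t)+\sigma\beta(u))-\varkappa G(t,\gamma(t)-\sigma\beta(u))\big]du.$$

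Fix also $\zeta\in C_c^\infty(0,\infty)$, equal to $1$ near $[\frac18,4]$ and extended by zero.

*Lemma 3.4:* Suppose that $\Theta\ge1/L$ and $|F|\lesssim\sqrt L$ on $\mathcal G$. There is a function $\Pi(\gamma,\sigma)$ with $0\le\Pi\le N^{1/100}$, $\mathbb E\Pi=1$, and $\mathbb E\Pi F\gtrsim L\Theta$. Moreover, for every $u>0$ and bounded measurable $H\ge0$,

$$\mathbb E\,\Pi H(\gamma(t_0+u)\pm\sigma\beta(u))\le2\,\mathbb EH(\gamma(t_0+u)\pm\sigma\beta(u)).\tag{10}$$

*Proof:* We take Fourier transforms along the cosets of the subspace spanned by $(1,0)$, $(t-t_0,0)$, and $(0,1)$. Denote the dual coordinates by $\xi_0,\xi_1,\xi_2$. A function of $\gamma(t_0+u)\pm\sigma\beta(u)$ has spectrum on the line $\mathbb R(1,u,\pm\beta(u))$. Since $u\beta(u)^2\le1+u^2$, all these lines lie in the closed set

$$|\xi_1|\xi_2^2\le|\xi_0|(\xi_0^2+\xi_1^2).\tag{11}$$

Choose $w\in C_c^\infty(1,2)$ equal to $1$ on $[\frac54,\frac74]$, and define real even kernels $\kappa_j$ by

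$$\widehat\kappa_j(\xi)=\zeta(|\xi_0|/N)\,w\big(\xi_1/(\lambda_j\xi_0)\big)\,\zeta\big(\lambda_j^{1/2}\xi_2/\xi_0\big).$$

They are dilates of one Schwartz function, have a common $L_1$ norm $C_1$, and are concentrated at scales at most $N^{-49/50}$. We have

$$X_j:=\kappa_j*F=\int A(u)w(u/\lambda_j)G(t,\gamma(t)+\sigma\beta(u))\,du.$$

For $\sigma\asymp N^{-7/8}$, the function $\sigma\beta$ on $[\lambda_j,2\lambda_j]$ extends to an offset, and $\lambda_j^{1/2}A(u)w(u/\lambda_j)$ is a weight. Lemma 3.3 gives $\sum\mathbb E|X_j|\gtrsim L\Theta$. Put

$$r_j=C_1^{-1}\kappa_j*\operatorname{sgn}X_j,\qquad\Pi=\prod_{j=1}^J(1+r_j).$$

Then $|r_j|\le1$, so $0\le\Pi\le2^J$.

Consider a nonempty product of distinct $r_i$, with smallest index $j$ and largest index $j'$, and multiply it by $\mu$. If $\Lambda$ is large, every frequency of the result satisfies

$$|\xi_0|\lesssim N(j'-j+1),\qquad|\xi_1|\asymp N\lambda_j,\qquad|\xi_2|\asymp N\lambda_{j'}^{-1/2},$$

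with constants independent of $\Lambda$. Zero is not such a frequency, so $\mathbb E\Pi=1$. For such a frequency, (11) would imply $\Lambda^{j'-j}\lesssim(j'-j+1)^3$, which is false when $j'>j$ and $\Lambda$ is large. Products of two or more factors are therefore orthogonal to $F$ and to the functions in (10).

The spectrum of $r_j\mu$ satisfies $\lambda_j/2\le\xi_1/\xi_0\le3\lambda_j$. For a given $u$, at most one single factor contributes to (10), which proves that inequality.

Finally, $\mathbb EF=0$, so $\mathbb E\Pi F=\sum\mathbb Er_jF$. Since $\kappa_j$ is even,

$$\big|C_1\mathbb Er_jF-\mathbb E|X_j|\big|\le\|\kappa_j*(F\mu)-\mu\,(\kappa_j*F)\|_1\lesssim\sqrt L\,N^{9/10-49/50}.$$

Here we used Bernstein's inequality for $\mu$ and the bound for $F$ on $\mathcal G$. Outside $\mathcal G$ we used $|F|\lesssim N^{1/2}$ and the rapid decay of $\mu$ and $\kappa_j$. The sum of these $J\le L$ errors tends to zero, while $L\Theta\ge1$. □

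We return to $\mathbb R^d$. Let $P$ be a Fourier multiplier with a smooth, real, even symbol, supported in $|\xi|\le\frac14$ and equal to $1$ near the origin.

*Lemma 3.5:* Assume (H1) and (H2). If $M(g)\le1$, then every cube $Q$ composed of lattice cells satisfies

$$\|Pg\|_{L_2(Q)}\lesssim|Q|^{1/2}/\log(e|Q|).$$

*Proof: Step 1 (reduction to one frequency band).* A translate of a packet, divided by a constant, is a packet. Hence $M(\kappa*g)\lesssim\|\kappa\|M(g)$ for finite real measures $\kappa$. Also $|\langle g,\Psi\rangle|\le\|\Psi\|_{H^S}M(g)$ for every atom.

The Fourier transforms of $\vartheta,\psi,\chi$ are positive on the unit ball. In case (S) this follows from their supports, and in case (R) they are convolutions of positive functions. Testing against dilates of $\vartheta(t)\psi(y)\chi(z)$ and deconvolving by Wiener's lemma gives

$$\|g\|_\infty\lesssim\lambda^{d/2}M(g)\quad\text{if }g\text{ has spectrum in }|\xi|_\infty\le\lambda\le1.\tag{12}$$

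This proves the lemma when the side $\rho$ of $Q$ is bounded.

For large $\rho$, use coordinates $x$ in which $Q$ has side $1$, while still computing $M$ in the original coordinates. By (12), frequencies below $\rho^{1/2}$ contribute $O(\rho^{-d/4})$ uniformly. Decompose the other frequencies smoothly into dyadic shells, and each shell into $d$ sectors. After permuting coordinates, we may assume that $M(g)\lesssim1$ and that $g$ has spectrum in

$$|\xi|_\infty\le N,\qquad|\eta|\ge N/8,\qquad\text{where }\rho^{1/2}\le N\le\rho.$$

By translation and summation over dyadic $N$, it suffices to prove

$$\|g\|_{L_2(Q_0)}\lesssim(N/\rho)^{d/2}/L,\qquad Q_0=\{|t-\tfrac12|\le\tfrac14,\ |z|\le\tfrac12,\ |y|\le1\}.\tag{13}$$

*Step 2 (verification of (4)).* For $a$ in a fixed bounded set put

$$G(t,y)=\rho^{d/2}N^{-1/2}\int\chi(z)g(t,z,y+a\cdot z)\,dz.$$

Let $g^\sharp$ be the function with the same spectrum as $g$ whose convolution in $y$ with $N\psi(N\cdot)$ is $g$. Then $M(g^\sharp)\lesssim1$.

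Normalize an atom $\Psi(x)$ by the factor $(N/\rho^d)^{1/2}$ and return to the original coordinates. Its squared $H^S$ norm on a lattice cell is then at most the integral of $\mathcal E(\Psi)\,dx$ over that cell. Its pairing with $g^\sharp$ is

$$\{\Psi\}=\rho^{d/2}N^{1/2}\int g^\sharp\Psi\,dx.$$

In particular, $|\{\Psi\}|^2\lesssim\int\mathcal E(\Psi)$. For $1/N\le\lambda\le1$, $t_0\in[0,1]$, and $|\gamma|\le C_0+6$, condition (H1) gives

$$\Big|\int\vartheta(u/\lambda)G(t,\gamma(t)+b+su)\,dt\Big|\lesssim\lambda^{1/2}(1+|s|)^S\qquad(b,s\in\mathbb R).\tag{14}$$

For $\gamma=0$ and $s=0$ this holds for every $t_0\in\mathbb R$. Taking $\lambda=1/N$ and deconvolving in $t$ gives $|G|\lesssim N^{1/2}$.

Let $w$ lie in a bounded subset of $C_c^\infty(-\frac12,\frac12)$. To the integral in (14), as a function of $(b,s)$, apply the multiplier $\zeta(|\xi_0|/N)\,(w/\vartheta)(\xi_1/(\lambda\xi_0))$. This replaces $\vartheta$ by $w$. The kernel decays rapidly in $s$ at scale $1/(N\lambda)\le1$, so the bound $O(\lambda^{1/2})$ persists at $s=0$.

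The indicator of an interval $I$ is a sum of such windows, with $O(1)$ windows at each dyadic scale between $1/N$ and $|I|$, plus a bounded remainder supported on a set of measure $O(\min(|I|,1/N))$. Summing proves (4).

*Step 3 ($\Theta\lesssim1/L$).* Suppose that $\Theta\ge1/L$. By (H2) and (12), $\{\Psi_{\gamma,\sigma}\}=F+O(1/N)$ on $\mathcal G$. By (3), $|F|\lesssim\sqrt L$ there, so Lemma 3.4 applies. Draw $(\gamma,\sigma)$ from $\Pi\mu$. Take the normalized atom $\Psi_{\gamma,\sigma}$ on $\mathcal G$, and zero elsewhere. Its expected pairing with $g^\sharp$ is $\gtrsim L\Theta$. It remains to show that it is a bounded multiple of a packet.

By (3), its squared norm on each cell is $O(N\rho^{-d}\varepsilon^{-1}+1)=O(1)$. In the block norm of the expected squared cell norms, $\mathcal E'$ contributes $O(1)$, since $\|\cdot\|_*\le\|\cdot\|_1$.

In the other term of (3), inequality (10) allows us to drop $\Pi$. Write $\gamma=\widetilde\gamma+\Delta^4U_0$, where $\Delta=|I|$ and $U_0$ is the constant coefficient of $U$, and average over $U_0$. We have $\Delta^4\ge N^{-2/25}$, and $|\sigma\beta|\le N^{-3/4}$ on $[\varepsilon,1]$ when $\sigma\asymp N^{-7/8}$. The average is therefore at most

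$$\frac{C\,\mathbf 1_{[\varepsilon,1]}(u)}{u(1+|z|)^d}\,\Delta^{-4}\big(1+\Delta^{-4}|y-a\cdot z-\widetilde\gamma(t)|\big)^{-2}.$$

For bounded $\widetilde\gamma$, this function has a majorant of integral $O(L)$ which is constant on the cubes of a tiling of side $\asymp N^{-1/10}$. These cubes have side $\gtrsim N^{9/10}$ in lattice units, so the block norm is $O(1)$. The exceptional values of $\widetilde\gamma$ and $\sigma$ contribute negligibly even in $\ell_1$. Thus $L\Theta\lesssim M(g^\sharp)\lesssim1$.

*Step 4 (Radon inversion).* Write $x'=(t,z)$. Fix $\gamma_1(t)=c_2t^2+c_3t^3$ with $|c_2|,|c_3|\le1$, and put

$$f(x',y)=w_0(t)\chi(z)g(x',y+\gamma_1(t)),\qquad H(\theta,b)=\int f(x',b+\theta\cdot x')\,dx'.$$

By the Fourier slice identity, $f=\mathcal BH$, where

$$\mathcal BH(x',y)=\int(\kappa*H(\theta,\cdot))(y-\theta\cdot x')\,d\theta,\qquad\widehat\kappa(\eta)=\Big(\frac{|\eta|}{2\pi}\Big)^{d-1}\zeta\Big(\frac{|\eta|}N\Big).$$

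Plancherel's theorem gives $\|\mathcal B\|_{L_2\to L_2}\lesssim N^{(d-1)/2}$.

Let $C_2$ be large and $|\theta|>C_2$. For $(\xi',\eta)$ near the spectrum of $g$ and $t\in[0,1]$, one fixed component of the gradient of $\xi'\cdot x'+\eta(\theta\cdot x'+\gamma_1(t))$ has size $\gtrsim N|\theta|$. Division by this component is a smooth multiplier on that band, with kernel of $L_1$ norm $O((N|\theta|)^{-1})$. The same holds for its derivatives in $t$. Integrating by parts $d$ times gives

$$|H(\theta,b)|\lesssim(N|\theta|)^{-d}\|g\|_\infty.$$

These slopes contribute $O(N^{-1}\|g\|_\infty)$ to $\mathcal BH$. On a fixed bounded set, the part $|\theta|\le C_2$, $|b|>C_3$ obeys the same bound if $C_3$ is large, by the decay of $\kappa$. Therefore

$$\|g\|_{L_2(Q_0)}\lesssim N^{(d-1)/2}\|H\|_{L_2(|\theta|\le C_2,\,|b|\le C_3)}+N^{-1}\|g\|_\infty.$$

For $\theta=(s,a)$ we have $H=\rho^{-d/2}N^{1/2}Y(w_0,b+st+\gamma_1)$. Square the last inequality and integrate over $c_2,c_3$. Step 3, with $C_0=C_2+C_3+2$, and (12) now give (13). □

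*Lemma 3.6:* Assume (H1) and (H2). Let $\|f\|_*\le b$, $\tau>0$, and $K\ge1$. There is a sum $h$ of at most $Kb/\tau+1$ atoms such that

$$Pf-h=f'+f'',\qquad\|f'\|_*\le Cb/K,\qquad\|f''\|_\circ\le C\tau.$$

*Proof:* If $M(g)\le1$, Lemma 3.5 and the Cauchy–Schwarz inequality on each cube in Definition 1 give $|\langle Pf,g\rangle|\lesssim b$. The means of packets form a convex symmetric set $\mathcal K$. By the bipolar theorem, $Pf$ lies in the $L_2$ closure of $Cb\mathcal K$.

Apply a smooth compactly supported multiplier equal to $1$ on the spectrum of $Pf$. It maps $L_2$ continuously into $H^S$, and it maps $\mathcal K$ into $C\mathcal K$ because it averages translates. Thus, for some packet $\Psi$, we have $Pf=Cb\,\mathbb E\Psi$ up to an error of $H^S$ norm at most $\tau$. We put this error into $f''$.

Take $m=\lceil Kb/\tau\rceil$ independent copies $\Psi_i$, and set

$$h=\frac{Cb}m\sum_i\Psi_i,\qquad Z_i=\frac{Cb}m(\mathbb E\Psi-\Psi_i),\qquad Z=\sum_iZ_i.$$

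Let $(\pi_\nu)$ be a partition of unity by lattice translates of a smooth compactly supported function. Then $\|\pi_\nu Z_i\|_{H^S}\le\tau':=C'\tau$. The sequence $V_\nu=\sum_i\mathbb E\|\pi_\nu Z_i\|_{H^S}^2$ satisfies $\|V\|_*\lesssim b^2/m\le b\tau/K$.

Let $f'$ be the sum of those $\pi_\nu Z$ whose $H^S$ norm exceeds $2\tau'$, and put the others into $f''$. Lemma 2.2 and (1) give $\mathbb E\|f'\|_*\lesssim\|V\|_*/\tau\lesssim b/K$. Some realization has the required properties. □

*Lemma 3.7:* Assume (H1), (H2), and the conditions on $r,p,q$ in Theorem 3.1. Every $f\in W_p^{r,d}$ is within $C(n\log n)^{-r/d}$, in $L_q(\Omega)$, of a sum of at most $n$ atoms.

*Proof:* For an integer $R\ge2$ to be chosen, put $m_j=R^{dj}/(j+1)$. Let $\|\cdot\|_{*,j}$, $\|\cdot\|_{\circ,j}$, and $P_j$ be obtained by applying the previous definitions to $g(R^{-j}\cdot)$. We claim that

$$\|g\|_{*,j+1}\le R^d\|g\|_{*,j},\qquad\|g-P_{j+1}g\|_{*,j+1}\le CR^{d-S}\|g\|_{*,j},\tag{15}$$

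with $C$ independent of $R$. Refinement multiplies $|Q|^{1/2}$ by $R^{d/2}$, and it multiplies the $L_2$ norm of a derivative of order $i$ over an old cell by $R^{d/2-i}$. Splitting a majorization proportionally among the new cells proves the first inequality. For the second, note also that $\partial^\alpha(1-P)$, $|\alpha|\le S$, is a sum of derivatives of order exactly $S$ convolved with finite measures.

Extend $f$ to $\mathbb R^d$ with bounded Sobolev norm. Fix $\chi_0\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\Omega$, and let $f_j=\chi_0(P_j-P_{j-1})f$, where $P_{-1}=0$. By the Jackson and Bernstein inequalities and $p\ge2$, the cell norms of $f_j$ at scale $j$ have $\ell_p$ norm at most $C_RR^{j(d/p-r)}$. Using a single cube in Definition 1, we get

$$\|f_j\|_{*,j}\le C_Rm_jR^{-rj},\qquad\|\chi_0g\|_{*,j}\le Cm_j\|g\|_{\circ,j}.\tag{16}$$

If $q\le p$, put $\theta=1$ and $\varrho=\max(r,d+2)$. Otherwise choose $\theta>0$ with $2d<(r-\theta)p\le2d+2$, and put $\varrho=\theta+(r-\theta)p/2$. In both cases $r\le\varrho<S$ and $\varrho>d+\theta$. Fix $j_0\ge1$, and define

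$$\tau_j=\delta_j=R^{-rj}\quad(j\le j_0),$$

$$\tau_j=R^{-rj_0-\theta(j-j_0)},\qquad\delta_j=R^{-rj_0-\varrho(j-j_0)}\quad(j>j_0).$$

We modify $f_j$ for $j>j_0$. If $q\le p$, replace it by zero. Otherwise keep only those pieces $\pi_\nu f_j(R^{-j}\cdot)$ whose $H^S$ norm exceeds $\tau_j$. This changes $f_j$ uniformly by $O(\tau_j)$. By the $\ell_p$ bound, the part kept has block norm at most $C_Rm_j\tau_j(R^{-rj}/\tau_j)^{p/2}=C_Rm_j\delta_j$. In both cases,

$$\|f_j\|_{*,j}\le C_Rm_j\delta_j,\qquad\Big\|f-\sum_jf_j\Big\|_{L_q(\Omega)}\le C_RR^{-rj_0}.\tag{17}$$

We now construct residuals $g_j$ with $\|g_j\|_{*,j}\le b_j:=Bm_j\delta_j$, starting from $g_0=f_0$. Apply Lemma 3.6 at scale $j+1$, with $b=R^db_j$ and $\tau=\tau_{j+1}$, to obtain

$$P_{j+1}g_j-h_{j+1}=f_{j+1}'+f_{j+1}''.$$

Put

$$g_{j+1}=(g_j-P_{j+1}g_j)+f_{j+1}'+f_{j+1}+\mathbf 1_{\{j+1\le j_0\}}\chi_0f_{j+1}''.$$

Since $R^db_j\le2R^\varrho b_{j+1}$, estimates (15)–(17) give

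$$\|g_{j+1}\|_{*,j+1}\le\big(CR^{\varrho-S}+CR^\varrho/K+C_R/B\big)b_{j+1}.$$

Choosing first $R$, and then $K$ and $B$, sufficiently large closes the induction. These constants do not depend on $j_0$.

Stop at $j_1=C_4j_0$, where the integer $C_4$ is so large that $\sum_{j\ge j_1}b_j\lesssim R^{-rj_0}$. This is possible because $\varrho>d$. On $\Omega$,

$$\sum_jf_j-\sum_{j=1}^{j_1}h_j=g_{j_1}+\sum_{j_0<j\le j_1}f_j''+\sum_{j>j_1}f_j,$$

and the right side is uniformly $O(R^{-rj_0})$. Because $\varrho>d+\theta$, the number of atoms is at most

$$C\sum_{j=1}^{j_1}(m_j\delta_j/\tau_j+1)\lesssim R^{dj_0}/j_0.$$

For large $n$, choose $j_0$ so that $R^{dj_0}$ is comparable to a sufficiently small multiple of $n\log n$. For bounded $n$ the zero function suffices. □

To complete the proof of Theorem 3.1, we exhibit atoms which satisfy (H1) and (H2) and use a bounded number of dictionary elements.

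### A. Rational Functions

The complex denominator in (2) is real only if $s_1=0$ or $s_2+s_3^3=0$, and in both cases it is negative. Thus $\phi_R$ is a real rational function of degree at most $18$ without real poles.

We use the profiles (R). The atoms are the functions in $H^S$ that are locally uniform limits of elements of $H_{2k^2}^{d+3}(\phi_R)$. Such limits do not affect the approximation error. If $\gamma$ has degree exactly three, completing the cube writes $v$ as $s_2+s_3^3$, with $s_2,s_3$ affine in $x$. Other cubics are obtained as limits.

For $B>0$,

$$-2B\operatorname{Im}\frac1{(v+\mathrm i)^2-B^2}=\psi(v-B)-\psi(v+B).\tag{18}$$

Take $s_1=1$, replace $v$ by $v+B$, and let $B\to\infty$. This produces the factor $\psi(v)$. Expanding $\vartheta(u/\lambda)$ and $\chi(z)$ into partial fractions in $u^2$ and $|z|^2$ proves (H1).

For (H2) put

$$\omega(u)=\prod_{i=1}^k\frac{u^2}{(u^2+i\varepsilon^2)(u^2+i)},\qquad Q=u(v+\mathrm i)^2-(N\sigma)^2(1+u^2),$$

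$$\Psi_{\gamma,\sigma}=-2N\sigma\,\omega(u)\chi(z)\operatorname{Im}(1/Q).$$

Since $N\sigma\ge1$, partial fractions show that this function belongs to $H_{2k^2}^{d+3}(\phi_R)$. For $u>0$, identity (18) with $B=N\sigma\beta(u)$ shows that it equals $\Psi^0$, with

$$A(u)=\omega(u)\big(u(1+u^2)\big)^{-1/2}.$$

This amplitude has the required properties.

We have $\omega(u)\lesssim(1+\varepsilon/|u|)^{-2k}(1+u^2)^{-k}$. Each application of $N^{-1}\partial$ costs at most a factor $C(1+u^2)(1+\varepsilon/|u|)^2$ in the bounds. Indeed, $|\gamma'|\lesssim1+u^2$, $\sigma\le\varepsilon^{3/2}$, and $1/N\le\varepsilon$, while the derivatives of $\psi$ and $\chi$ are bounded by multiples of these functions. Hence, for $u>0$ and $|\alpha|\le S$,

$$N^{-|\alpha|}|\partial^\alpha\Psi_{\gamma,\sigma}|\lesssim\frac{u^{-1/2}\chi(z)}{(1+\varepsilon/u)^2(1+u^2)}\sum_\pm\psi(v\pm N\sigma\beta(u)).\tag{19}$$

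This gives (3) on $u>0$, with the ranges $u<\varepsilon$ and $u>1$ included in $\mathcal E'$.

For $u<0$ we have $Q=u(v+\mathrm i+\mathrm iB)(v+\mathrm i-\mathrm iB)$, where $B=N\sigma\beta(|u|)\gtrsim N^{1/8}$. Thus

$$|\partial_v^j(N\sigma/Q)|\le C_j|u|^{-1/2}B(|v|+B)^{-2-j}.\tag{20}$$

So (19) holds there with $|u|$ in place of $u$ and $B(|v|+B)^{-2}$ in place of the sum. This part contributes $O(LN^{-1/8})$ to $\int\mathcal E$, and we take it as $\Psi^1$.

If $g$ has spectrum in $|\eta|\ge N/8$, it is the $j$th derivative in $v$ of a function bounded by $C_j\|g\|_\infty$. Integration by parts and (20) give $|\langle g,\Psi^1\rangle|\lesssim N^{-j/8}\|g\|_\infty$. Taking $j=8(d+2)$ proves (H2). Lemma 3.7 now gives part 1 of Theorem 3.1.

*Remark 1:* The same exact order holds for sums of $n$ arbitrary rational functions of degree at most $D$, for every fixed $D\ge18$. The lower bound follows from Lemma 2.1 by treating the coefficients as additional arguments of the generator.

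### B. Exponential Functions

Let $l_1,\dots,l_{d+3}$ be affine functions of $x$. Put $s_0=\log T$ and $s_i=\log T+l_i/T$. As $T\to\infty$, the difference $e^{s_i}-e^{s_0}$ tends to $l_i$ uniformly on $\Omega$. Since $\phi_R$ is continuous, $H_n^{d+3}(\phi_R)$ lies in the uniform closure of $H_n^{d+4}(\phi_E)$. Part 2 follows from part 1.

### C. Spline Functions

Let $p_{\boldsymbol a}$ be the polynomial on $\mathbb R^d$ of degree at most $D$ with coefficient vector $\boldsymbol a$. For a sufficiently large $D=D(d,r)$ define the spline

$$\phi_S(x,\boldsymbol a_0,\dots,\boldsymbol a_D)=p_{\boldsymbol a_0}(x)\prod_{i=1}^D\mathbf 1\{p_{\boldsymbol a_i}(x)>0\}.$$

We use the profiles (S). The atoms are the functions in $H^S$ that agree almost everywhere with an element of $H_D^\ell(\phi_S)$. Condition (H1) is immediate.

For (H2), let $\omega_0$ be a piecewise polynomial $C^{S+1}$ function which equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\omega(u)=\omega_0(u/\varepsilon)\vartheta(u)$ and $A(u)=\omega(u)u^{-1/2}$. The resulting $\Psi^0$ satisfies (3), by the computation leading to (19). It remains to eliminate the square root.

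Let $T$ be the Taylor polynomial of degree $k'$ of $(1+s)^{-1/2}$ at zero, and put

$$s=\frac{uv^2}{(N\sigma)^2}-1,\qquad V=vT(s),$$

$$\Psi_{\gamma,\sigma}=\omega(u)\frac V{N\sigma}\,\psi(v-V)\chi(z)\,\mathbf 1\{|v-N\sigma u^{-1/2}|<2\},$$

with value zero for $u\le\varepsilon/2$. For $\varepsilon/2\le u\le1$, the strip in the indicator is given by

$$v>2,\qquad u(v-2)^2<(N\sigma)^2<u(v+2)^2.$$

Hence $\Psi_{\gamma,\sigma}$ is piecewise polynomial, with degree and number of pieces bounded in terms of $d,S,k'$.

On the strip, $|v|\le N$, $s=O(N^{-1/8})$, and $v(1+s)^{-1/2}=N\sigma u^{-1/2}$. The scaled derivatives $N^{-|\alpha|}\partial^\alpha$ of $s$ and $v$ are bounded for $1\le|\alpha|\le S$. Therefore $V-N\sigma u^{-1/2}$ and its scaled derivatives up to order $S$ are $O(N^{1-(k'-S)/8})$.

Take $k'=S+8(d+4)$. Then $\psi(v-V)$ vanishes near the edges of the strip, so $\Psi_{\gamma,\sigma}\in C^S$. The difference $\Psi^1=\Psi_{\gamma,\sigma}-\Psi^0$ is supported in a fixed bounded set, and it is $O(N^{-d-2})$ together with its scaled derivatives up to order $S$. This proves (H2). Lemma 3.7 gives part 3, and Theorem 3.1 is proved. □

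## IV. Scope of the Bounds and Algorithms

The assumption $d\ge2$ is necessary for rational functions and splines. In one variable, an $n$-term sum of either kind changes sign $O(n)$ times. Testing against $Cn$ bumps of alternating sign then gives the lower bound $cn^{-r}$. Thus the logarithm can be removed from the Maiorov–Meir bound for all generators in these two classes precisely when $d=1$.

Theorem 3.1 determines the best order available within each class. It does not give the order of every individual generator. Our generators have $\ell>d$, so that each dictionary element carries shape parameters as well as a position and a scale. We make no claim about the Gaussian, or about generators with $\ell\le d$. The proof also leaves out $p<2$, and the range $q>p$ with $rp\le2d$.

Finally, the proof uses duality and random sampling, and it does not provide an efficient algorithm. For $q\le p$, the lower bound of [3] shows that a method attaining the order $(n\log n)^{-r/d}$ must select its parameters discontinuously. Whether a greedy method can attain it remains to be determined.
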